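\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\title{Concentration in the strongly coupled FitzHugh--Nagumo model:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean-field equation for FitzHugh--Nagumo neurons with electrical coupling of strength $1/\eps$ and a diffusion of order $\eps$ in the adaptation variable. The initial densities are continuous and bounded by $\exp((B-A|z|^2/2)/\eps)$. The concentration theorems of Qui\~ninao and Touboul say that, once the cubic drift is truncated, the Hopf--Cole transforms of the solutions converge along subsequences to a solution of a constrained Hamilton--Jacobi equation, that the zeros of this solution carry the limiting distribution, and that the truncation does not change the weak limit. We give a short proof of these statements. A convexity inequality shows that, on compact sets of positive times, the Hopf--Cole transform is within $O(\sqrt\eps)$ of that of an explicit Ornstein--Uhlenbeck density. This replaces the gradient estimates, the estimates in time and the stability argument for viscosity solutions. It also identifies the limit and extends the convergence of the transforms to the untruncated equation.
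\end{abstract}

\section{Introduction}

Electrical synapses pull the voltages of connected neurons towards one another, and they are thought to contribute to synchronous activity in the brain~\cite{BZ}. A natural way to examine this mechanism mathematically is to let their conductance diverge in a large noisy network, and to ask how the voltages are then distributed.

A standard setting for this question is the FitzHugh--Nagumo model~\cite{Fi,NAY}. A cell has a voltage $v$ and an adaptation variable $x$, which in isolation obey
\begin{equation}\label{eq:FhN}
\dot v=-N(v)-x,\qquad \dot x=-ax+bv,\qquad N(v)=v(v-\lambda)(v-1)+I_0,
\end{equation}
with $a>0$, $b\ge0$ and $\lambda,I_0\in\R$. In a network of $n$ cells with conductance $1/\eps$, cell $i$ also receives a noisy current and the current $(\eps n)^{-1}\sum_j(v^j-v^i)$. As $n\to\infty$, the law of one cell solves a nonlinear Fokker--Planck equation~\cite{BFFT,BFT,MQT}.

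Qui\~ninao and Touboul~\cite{QT} studied this equation as $\eps\to0$ through the Hopf--Cole transform, that is, $\eps$ times the logarithm of the density. Following the method of~\cite{BMP}, they truncate $N$, bound the gradient of the transform by Bernstein's technique, derive a lower bound and a modulus of continuity in time, and pass to the limit in the viscosity sense. They use the same scheme for another network model in~\cite{QT2}. Subsequent work has treated spatially extended networks without noise on the adaptation variable. Blaustein and Filbet~\cite{BF} obtained convergence rates in Wasserstein distance, and Blaustein~\cite{Bl} in $L^1$ and weighted $L^2$ norms. These results do not control the logarithm of the density. The closest work to ours is that of Blaustein and Bouin~\cite{BB}, who replace Bernstein's technique by explicit sub- and supersolutions and obtain the limit of the transform with rate $\eps$. They assume that the transform is initially within $O(\eps)$ of the limiting parabola, locally uniformly. Their theorem therefore does not cover the data of~\cite{QT}, which are only bounded from above and may vanish on open sets.

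Here we prove the theorems of~\cite{QT}, for all of these data, by a direct comparison. Let $\varphi$ be the transform of the truncated solution, and $\psi$ that of an Ornstein--Uhlenbeck density \emph{with the same initial condition}. In suitable coordinates, with a quadratic barrier $\Phi$ and $\delta$ of order $\sqrt\eps$, we show that
\[
\varphi\le(1-\delta)\psi+\delta\Phi,\qquad \psi\le(1-\delta)\varphi+\delta\Phi .
\]
One short computation gives both inequalities. Since $\psi$ is an explicit Gaussian integral, its limit can then be read off.

The ingredients have precedents. Taking a convex combination with a strict sub- or supersolution is a classical device in uniqueness proofs for convex Hamilton--Jacobi equations; see Ishii~\cite{Is} and, for solutions of quadratic growth, Da Lio and Ley~\cite{DL}. The fourth moment bound and the use of a quadratic barrier come from~\cite{QT}, and we prove both again. Centering at the mean and estimating weak distances by a coupling are in the spirit of~\cite{BF}. Our contribution is to use the convexity device between two \emph{different} equations, so that no regularity estimate uniform as $\eps\to0$ is required.

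Section~\ref{sec:model} describes the model and states the two theorems. Section~\ref{sec:bounds} bounds the mean of the solution, and section~\ref{sec:comparison} contains the comparison. The theorems are proved in section~\ref{sec:limit}. Section~\ref{sec:ident} describes the limit further.

\section{The mean-field model and its truncation}\label{sec:model}

\subsection{Setting and definitions}

Write $z=(x,v)$ and let $0<\eps<1$. The equation of~\cite{QT} is
\begin{equation}\label{eq:g}
\partial_tg_\eps=\partial_x\big((ax-bv)g_\eps+\eps\partial_xg_\eps\big)
+\partial_v\Big(\big(N(v)+x+\eps^{-1}(v-\alpha_\eps(t))\big)g_\eps+\partial_vg_\eps\Big),
\end{equation}
where $\alpha_\eps$, denoted $\mathcal J[g_\eps]$ in~\cite{QT}, is the mean voltage:
\[
m_\eps(t)=(\beta_\eps(t),\alpha_\eps(t)):=\int_{\R^2}(x,v)\,g_\eps(t,z)\,dz .
\]
By a solution we mean a weakly continuous curve of probability measures that satisfies the equation in the sense of distributions and has a second moment locally bounded in time. In particular $m_\eps$ is continuous. Well-posedness of~\eqref{eq:g} is discussed in~\cite{MQT,QT}; our arguments apply to any solution.

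For $M>0$, let $N_M$ be the $C^1$ function that equals $N$ on $[-M,M]$ and is affine on each of the two remaining half-lines. The \emph{truncated equation} is the linear equation
\begin{equation}\label{eq:f}
\partial_tf^M_\eps=\partial_x\big((ax-bv)f^M_\eps+\eps\partial_xf^M_\eps\big)
+\partial_v\Big(\big(N_M(v)+x+\eps^{-1}(v-\alpha_\eps(t))\big)f^M_\eps+\partial_vf^M_\eps\Big),
\end{equation}
in which $\alpha_\eps$ is still the mean voltage of $g_\eps$. Throughout, the initial conditions satisfy the following assumption.

\medskip\noindent
\textbf{(H)} The functions $g^0_\eps$ and $f^{M,0}_\eps$ are continuous probability densities. There are constants $0<A\le\min(a,1)$ and $B>0$, independent of $\eps$ and $M$, such that
\[
g^0_\eps(z),\ f^{M,0}_\eps(z)\ \le\ \exp\Big(\frac{B-A|z|^2/2}{\eps}\Big).
\]

Where the exponent is negative, the right-hand side is at most $e^{B-A|z|^2/2}$. Hence:
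\begin{equation}\label{eq:tails}
\text{a probability density obeying this bound has its $p$-th moment at most }C(p,A,B).
\end{equation}
The letter $C$ denotes constants independent of $\eps$. Unless stated otherwise they may depend on $M$.

We use three textbook facts about the linear equation
\begin{equation}\label{eq:lin}
\partial_tf=\dv(D\nabla f+Ff),\qquad D=\diag(\eps,1).
\end{equation}
Here $F(t,z)$ is continuous, locally Lipschitz in $z$, and satisfies $z\cdot F\ge-K_T(1+|z|^2)$ for $t\le T$.
\begin{itemize}
\item[(F1)] The equation $dZ=-F(t,Z)\,dt+\sqrt{2D}\,dW$ has a unique global solution, and its law is the only solution of~\eqref{eq:lin} with the given initial law. For $p\ge2$ and $t\le T$ one has $\E|Z_t|^p\le C(p,T,K_T)(1+\E|Z_0|^p)$. See \cite[Ch.~2]{Mao} and \cite[Ch.~9]{BKRS}.
\item[(F2)] Suppose also that $F$ is globally Lipschitz in $z$, uniformly in $t$, that $F$ and $\dv F$ are locally Lipschitz in $(t,z)$, and that $f(0)$ is bounded and continuous. Then $f$ is classical, meaning $C^{1,2}$ for $t>0$ and continuous up to $t=0$. It is positive for $t>0$, and it lies below every nonnegative classical supersolution that dominates it at $t=0$. This follows from Schauder theory and the maximum principle~\cite[Chs.~2--3]{Fr}.
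\item[(F3)] Consider a family of such equations with $\eps$ bounded away from $0$ and $F$ locally uniformly bounded. Nonnegative solutions satisfy Harnack's inequality $\sup_{S_1}f\le C\inf_{S_2}f$ whenever $S_1,S_2\subset(0,\infty)\times\R^2$ are compact and $S_1$ is strictly earlier than $S_2$. Locally bounded families of solutions are locally equicontinuous~\cite{AS}.
\end{itemize}
The last fact only serves to treat the values of $\eps$ that stay away from $0$.

\subsection{Main results}

The first theorem concerns the truncated equation. The data $g^0_\eps$ and $f^{M,0}_\eps$ may differ.

\begin{theo}\label{th:1}
Assume \textup{(H)} and fix $M>0$. The functions $\varphi^M_\eps=\eps\log f^M_\eps$, $0<\eps<1$, are well defined for $t>0$ and form a relatively compact family for locally uniform convergence on $(0,\infty)\times\R^2$. Every sequence $\eps\to0$ has a subsequence along which the following holds.
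\begin{enumerate}
\item Locally uniformly, $\alpha_\eps\to\alpha$ and $\varphi^M_\eps\to\varphi^M$, where
\begin{equation}\label{eq:form}
\varphi^M(t,x,v)=-\tfrac12(v-\alpha(t))^2+\phi(t,x)
\end{equation}
with $\alpha$ and $\phi$ continuous. The limit is a viscosity solution of
\begin{equation}\label{eq:HJ}
(v-\alpha(t))\,\partial_v\varphi^M+|\partial_v\varphi^M|^2=0,\qquad \max_{\R^2}\varphi^M(t,\cdot)=0\quad\text{for all }t>0 .
\end{equation}
\item For every $t>0$, $f^M_\eps(t)$ converges weakly to a probability measure $f^M(t)$, and
\[
\supp f^M(t)\subset\{\varphi^M(t,\cdot)=0\}.
\]
\end{enumerate}
\end{theo}

The second theorem returns to the nonlinear equation.

\begin{theo}\label{th:2}
Assume \textup{(H)} with $f^{M,0}_\eps=g^0_\eps$. For all $M,T>0$ there are $C,\eps_0>0$ such that, for every Lipschitz function $\chi$ on $\R^2$,
\[
\sup_{0\le t\le T}\Big|\int_{\R^2}\chi\,\big(f^M_\eps(t)-g_\eps(t)\big)\,dz\Big|\le C\,\mathrm{Lip}(\chi)\sqrt\eps\qquad(\eps\le\eps_0).
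\]
In particular, along the subsequences of Theorem~\ref{th:1}, $g_\eps(t)$ converges weakly to $f^M(t)$ for every $t>0$.
\end{theo}

These statements contain the two theorems of~\cite[\S2.2]{QT}. There the data are also assumed to be $C^3$ with bounded derivatives, the support is located for almost every $t$, and the second theorem requires $M$ large and gives no rate. The form~\eqref{eq:form} is derived there only formally.

\section{Uniform bounds for the non-local equation}\label{sec:bounds}

The nonlinear equation enters~\eqref{eq:f} only through its mean, which we now control.

\begin{lem}\label{lem:mean}
The fourth moment of $g_\eps(t)$ is bounded uniformly in $t$ and $\eps$. The mean $m_\eps$ is $C^1$ and satisfies
\begin{equation}\label{eq:mean}
\alpha_\eps'=-\int_{\R^2} N(v)g_\eps\,dz-\beta_\eps,\qquad\beta_\eps'=-a\beta_\eps+b\alpha_\eps,\qquad |m_\eps|+|m_\eps'|\le C_I,
\end{equation}
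with $C_I$ independent of $t$ and $\eps$.
\end{lem}

\begin{proof}
By (F1), $g_\eps(t)$ is the law of a diffusion $(X_t,V_t)$ whose moments are locally bounded in time. For $S(t)=\E(X_t^4+V_t^4)$, It\^o's formula gives
\[
\tfrac14S'=\E\big[3\eps X^2+3V^2-aX^4+bX^3V-XV^3-V^3N(V)\big]-\eps^{-1}\E\big[V^3(V-\alpha_\eps)\big].
\]
The last expectation equals $\E[(V^3-\alpha_\eps^3)(V-\alpha_\eps)]\ge0$. Since $v^3N(v)$ has leading term $v^6$, Young's inequality bounds the first bracket by $C-\frac a4(X^4+V^4)$. Thus $S'\le C-aS$, and $S(0)\le C$ by~\eqref{eq:tails}, so $S$ is bounded. Taking expectations in the stochastic equation gives the two identities in~\eqref{eq:mean}. Their right-hand sides are continuous and bounded, by the bound on $S$.
\end{proof}

\section{Gaussian comparison for the truncated problem}\label{sec:comparison}

By Lemma~\ref{lem:mean}, (F2) applies to~\eqref{eq:f}. We pass to the centered variables
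\[
\zeta=(y,u)=z-m_\eps(t),
\]
and mark with a tilde a function expressed in these variables. This change is $C^1$ in time, so it preserves classical solutions and supersolutions. By~\eqref{eq:mean}, $\tilde f^M_\eps$ solves~\eqref{eq:lin} with
\begin{equation}\label{eq:drift}
F=\big(ay-bu,\ \eps^{-1}u+G_M\big),\qquad G_M=N_M(u+\alpha_\eps)+y+\beta_\eps+\alpha_\eps' .
\end{equation}
Let $\rho_\eps=\tilde f^M_\eps(0)$. Let $h_\eps$ be the solution of~\eqref{eq:lin} with the same initial condition $\rho_\eps$ and the Ornstein--Uhlenbeck drift $F=(ay,\eps^{-1}u)$, and put $\psi_\eps=\eps\log h_\eps$.

For $p\in\R^2$ set $\|p\|^2=p_1^2+\eps^{-1}p_2^2$, and define
\begin{align*}
\LL^0w&=\partial_tw-(1+\eps a)-ay\,\partial_yw-\eps^{-1}u\,\partial_uw-\eps\,\partial_{yy}^2w-\partial^2_{uu}w-\|\nabla w\|^2,\\
\LL^Mw&=\LL^0w-\eps N_M'(u+\alpha_\eps)+bu\,\partial_yw-G_M\,\partial_uw .
\end{align*}
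For each of the two drifts, with the corresponding operator $\LL$,
\[
\partial_te^{w/\eps}-\dv\big(D\nabla e^{w/\eps}+Fe^{w/\eps}\big)=\eps^{-1}e^{w/\eps}\,\LL w .
\]
In particular $\LL^0\psi_\eps=0$ and $\LL^M\tilde\varphi^M_\eps=0$. Our barrier is
\[
\Phi(t,\zeta)=B'+(1+a)t-\frac\gamma2|\zeta|^2,\qquad\gamma=\frac A2,\quad B'=B+\frac A2C_I^2 .
\]
Since $|\zeta+m_\eps(0)|^2\ge\frac12|\zeta|^2-C_I^2$, assumption (H) gives $\rho_\eps\le e^{\Phi(0,\cdot)/\eps}$.

The next proposition is the heart of the proof.

\begin{prop}\label{prop:key}
For each $M$ there are $\kappa,\eps_0>0$ such that, for $\eps\le\eps_0$ and $\delta=\kappa\sqrt\eps$,
\begin{equation}\label{eq:key}
\tilde\varphi^M_\eps\le\Phi\qquad\text{and}\qquad|\tilde\varphi^M_\eps-\psi_\eps|\le2\delta\,(\Phi-\psi_\eps)\qquad\text{on }(0,\infty)\times\R^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $Q=1+y^2+\eps^{-1}u^2$. Because $\gamma\le\frac12\min(a,1)$, we have $\|\nabla\Phi\|^2\le Q$ and
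\begin{equation}\label{eq:barrier}
\LL^0\Phi=a(1-\eps)+\gamma(1+\eps)+\gamma(a-\gamma)y^2+\gamma(1-\gamma)\eps^{-1}u^2\ \ge\ \gamma^2Q .
\end{equation}
For any $w$,
\[
2|u\,\partial_yw|\le\sqrt\eps\,\big(\eps^{-1}u^2+|\partial_yw|^2\big),\qquad
2|G_M\,\partial_uw|\le\sqrt\eps\,\big(G_M^2+\eps^{-1}|\partial_uw|^2\big).
\]
Moreover $N_M'$ is bounded, and $G_M^2\le CQ$ by Lemma~\ref{lem:mean}. So there is $K=K(M)>0$ with
\begin{equation}\label{eq:close}
|\LL^Mw-\LL^0w|\le K\sqrt\eps\,\big(Q+\|\nabla w\|^2\big).
\end{equation}
Take $\kappa=6K/\gamma^2$, and $\eps_0$ so small that $\delta\le\frac12$. By~\eqref{eq:barrier} and~\eqref{eq:close}, both $\LL^0\Phi$ and $\LL^M\Phi$ are at least $\frac12\gamma^2Q$.

Now let $(\LL_1,w_1)$ and $(\LL_2,w_2)$ be the pairs $(\LL^0,\psi_\eps)$ and $(\LL^M,\tilde\varphi^M_\eps)$, \emph{in either order}. Set
\[
w=(1-\delta)w_1+\delta\Phi,\qquad P=\|\nabla w_1-\nabla\Phi\|^2 .
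\]
The operator $\LL_1$ is affine apart from the term $-\|\nabla w\|^2$, and $\LL_1w_1=0$. Therefore
\[
\LL_1w=\delta\,\LL_1\Phi+\delta(1-\delta)P\ \ge\ \tfrac12\delta\gamma^2(Q+P)=3K\sqrt\eps\,(Q+P).
\]
On the other hand $\nabla w=\nabla\Phi+(1-\delta)(\nabla w_1-\nabla\Phi)$, so $\|\nabla w\|^2\le2Q+2P$. Hence~\eqref{eq:close} yields $\LL_2w\ge0$.

Thus $e^{w/\eps}$ is a nonnegative supersolution of the linear equation solved by $e^{w_2/\eps}$. It is continuous up to $t=0$, where it equals $\rho_\eps^{1-\delta}e^{\delta\Phi/\eps}\ge\rho_\eps$. By (F2) we get $w_2\le w$, that is,
\[
\Phi-w_2\ge(1-\delta)(\Phi-w_1).
\]
This holds in both orders. So $\Phi-w_1\ge(1-\delta)^2(\Phi-w_1)$, and both differences are nonnegative. Finally $\Phi-\tilde\varphi^M_\eps$ lies between $(1-\delta)(\Phi-\psi_\eps)$ and $(1-\delta)^{-1}(\Phi-\psi_\eps)$, which gives~\eqref{eq:key}.
\end{proof}

It remains to understand $\psi_\eps$, for which there is a formula.

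\begin{lem}\label{lem:gauss}
The functions $\psi_\eps$ are bounded on compact subsets of $(0,\infty)\times\R^2$, uniformly in $\eps$. Every sequence $\eps\to0$ has a subsequence along which $\psi_\eps\to-\frac12u^2+\tilde\phi(t,y)$ locally uniformly, with $\tilde\phi$ continuous.
\end{lem}

\begin{proof}
Put $r_1=e^{-at}$, $r_2=e^{-t/\eps}$, $s_1=(1-r_1^2)/a$ and $s_2=1-r_2^2$. Started at $\xi$, the Ornstein--Uhlenbeck process has at time $t$ independent Gaussian coordinates with means $r_i\xi_i$ and variances $\eps s_i$. Expanding the squares in the Gaussian kernel gives
\begin{equation}\label{eq:mehler}
\psi_\eps=-\eps\log\big(2\pi\eps\sqrt{s_1s_2}\big)-\frac{y^2}{2s_1}-\frac{u^2}{2s_2}
+\Lambda_\eps\Big(\frac{r_1y}{s_1},\frac{r_2u}{s_2},\frac{r_1^2}{2s_1},\frac{r_2^2}{2s_2}\Big),
\end{equation}
where
\[
\Lambda_\eps(p_1,p_2,q_1,q_2)=\eps\log\int_{\R^2}\exp\Big(\frac{p\cdot\xi-q_1\xi_1^2-q_2\xi_2^2}{\eps}\Big)\rho_\eps(\xi)\,d\xi .
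\]
By H\"older's inequality, $\Lambda_\eps$ is convex on $\Omega=\R^2\times(-\gamma/4,\infty)^2$. On this set,
\[
-C(|p|+|q|)\le\Lambda_\eps(p,q)\le B'+|p|^2/\gamma+\log(4\pi/\gamma).
\]
The lower bound is Jensen's inequality together with~\eqref{eq:tails}. The upper bound follows from $\rho_\eps\le e^{\Phi(0,\cdot)/\eps}$ by a Gaussian integration. This proves the first claim.

A pointwise bounded sequence of convex functions on an open convex set has a subsequence that converges locally uniformly~\cite[Thm.~10.9]{Ro}. Let $\Lambda$ be such a limit of $\Lambda_\eps$. Since $r_2\to0$ and $s_2\to1$ locally uniformly in $t>0$, the second claim follows from~\eqref{eq:mehler}, with
\[
\tilde\phi(t,y)=-\frac{y^2}{2s_1}+\Lambda\Big(\frac{r_1y}{s_1},0,\frac{r_1^2}{2s_1},0\Big).\qedhere
\]
\end{proof}

The weak limits come from the variation of constants formula.

\begin{lem}\label{lem:weak}
Let $(Y_t,U_t)$ be the diffusion with law $\tilde f^M_\eps(t)$, or the one with law $\tilde g_\eps(t)$. For $\eps\le\eps_0$ and $0\le t\le T$,
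\[
\E|Y_t-e^{-at}Y_0|+\E|U_t-e^{-t/\eps}U_0|\le C_T\sqrt\eps .
\]
\end{lem}

\begin{proof}
Let $G$ be $G_M$ in the first case, and the same expression with $N$ in place of $N_M$ in the second. Then $\E|G(t,Y_t,U_t)|\le C_T$. In the first case this follows from $\tilde\varphi^M_\eps\le\Phi$ and~\eqref{eq:tails}, and in the second from Lemma~\ref{lem:mean}. By~\eqref{eq:drift},
\begin{align*}
U_t-e^{-t/\eps}U_0&=-\int_0^te^{-(t-s)/\eps}G\,ds+\sqrt2\int_0^te^{-(t-s)/\eps}dW^2_s,\\
Y_t-e^{-at}Y_0&=b\int_0^te^{-a(t-s)}U_s\,ds+\sqrt{2\eps}\int_0^te^{-a(t-s)}dW^1_s .
\end{align*}
The two noise terms have variances at most $\eps$ and $\eps/a$. The first line therefore has $L^1$ norm at most $C_T\eps+\sqrt\eps$. It follows that $\int_0^T\E|U_s|\,ds\le\eps\,\E|U_0|+C_T\sqrt\eps$, which bounds the second line.
\end{proof}

\section{Passing to the large coupling limit}\label{sec:limit}

\subsection{The truncated equation}

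\begin{proof}[Proof of Theorem~\ref{th:1}]
By (F2), $f^M_\eps>0$ for $t>0$, so $\varphi^M_\eps$ is well defined. Consider a sequence $\eps\to0$.

\medskip\noindent\textbf{Step 1 (Convergence and limit equation).}
Extract a subsequence along which Lemma~\ref{lem:gauss} applies, $m_\eps\to m=(\beta,\alpha)$ locally uniformly (Lemma~\ref{lem:mean} and Arzel\`a--Ascoli), and $\rho_\eps$ converges weakly to a probability measure $\rho$ (by~\eqref{eq:tails}). By Proposition~\ref{prop:key} and Lemma~\ref{lem:gauss}, $\tilde\varphi^M_\eps-\psi_\eps=O(\sqrt\eps)$ on compact sets. Hence $\varphi^M_\eps$ converges locally uniformly to~\eqref{eq:form}, with $\phi(t,x)=\tilde\phi(t,x-\beta(t))$.

We have $\partial_v\varphi^M=-(v-\alpha(t))$ everywhere, so the equation in~\eqref{eq:HJ} holds pointwise. A $C^1$ function that touches $\varphi^M$ from above or below has the same $v$-derivative at the contact point. So the equation also holds in the viscosity sense.

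\medskip\noindent\textbf{Step 2 (The constraint).}
Fix $t>0$. Since $\tilde\varphi^M_\eps\le\Phi$, there is $R$ such that $\varphi^M_\eps(t,z)\le-\gamma|z|^2/8$ for $|z|\ge R$ and all small $\eps$. Thus $\varphi^M(t,\cdot)<0$ outside the ball $B_R$, and the mass of $f^M_\eps(t)$ in $B_R$ tends to $1$. Uniform convergence on $\overline B_R$ and Laplace's principle give
\[
\max_{\overline B_R}\varphi^M(t,\cdot)=\lim_{\eps\to0}\eps\log\int_{B_R}e^{\varphi^M_\eps(t,z)/\eps}\,dz=0 .
\]

\medskip\noindent\textbf{Step 3 (The weak limit and its support).}
By Lemma~\ref{lem:weak}, for every $t>0$ the measure $f^M_\eps(t)$ converges weakly to
\begin{equation}\label{eq:weak}
f^M(t)=\text{the law of }\big(\beta(t)+e^{-at}\xi_1,\ \alpha(t)\big),\qquad\xi\sim\rho .
\end{equation}
If $\varphi^M(t,z)<0$, then $f^M_\eps(t)\le e^{-c/\eps}$ on a neighborhood of $z$, for some $c>0$ and all small $\eps$. So $z\notin\supp f^M(t)$.

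\medskip\noindent\textbf{Step 4 (Values of $\eps$ away from $0$).}
To finish the proof of relative compactness, consider $\eps\in[\eps_*,1)$ with $\eps_*>0$, and let $0<t_0<T$. By (F1), for all large $R$ the mass of $f^M_\eps(t_0/2)$ in $B_R$ is at least $\frac12$, uniformly in such $\eps$. On $[t_0,T]\times B_R$, Harnack's inequality then gives
\[
\frac1{2C|B_R|}\le\frac1C\sup_{B_R}f^M_\eps(t_0/2)\le f^M_\eps\le C\inf_{B_R}f^M_\eps(T+1)\le\frac C{|B_R|}.
\]
By (F3), the functions $\varphi^M_\eps$ are therefore locally bounded and locally equicontinuous, and Arzel\`a--Ascoli applies.
\end{proof}

\subsection{Removing the truncation}

\begin{proof}[Proof of Theorem~\ref{th:2}]
The two diffusions of Lemma~\ref{lem:weak} now have the same initial law. By that lemma, both $\int\chi f^M_\eps(t)$ and $\int\chi g_\eps(t)$ are within $C_T\,\mathrm{Lip}(\chi)\sqrt\eps$ of
\[
\E\,\chi\big(\beta_\eps(t)+e^{-at}Y_0,\ \alpha_\eps(t)+e^{-t/\eps}U_0\big).\qedhere
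\]
\end{proof}

Both theorems are now proved. We add a complement: the truncation can be removed from the Hopf--Cole transform as well.

\begin{prop}\label{prop:cubic}
Assume \textup{(H)} with $f^{M,0}_\eps=g^0_\eps$. For every $M>0$, $\eps\log g_\eps-\varphi^M_\eps\to0$ in $L^\infty_{\rm loc}((0,\infty)\times\R^2)$ as $\eps\to0$.
\end{prop}

\begin{proof}
We work in the centered variables, on a compact set $S\subset(0,T]\times\R^2$. The function $\psi_\eps$ does not depend on $M$. By Proposition~\ref{prop:key} and Lemma~\ref{lem:gauss}, it therefore suffices to treat one value of $M$, which may depend on $S$. Choose $L$ with $\psi_\eps\ge-L$ on $S$ for all $\eps$. Choose $R$ such that $S\subset(0,T]\times B_R$ and $\Phi(T,\zeta)\le-L-2$ for $|\zeta|=R$, and let $M=R+C_I$.

For all $M'>0$ we have $N_{M'}(0)=N(0)$ and $-C\le N_{M'}'(v)\le C(1+v^2)$, with $C$ independent of $M'$. Hence $uG_{M'}\ge-C|u|(1+|y|+|u|)$. Using~\eqref{eq:barrier} and $|u|\le\sqrt{\eps Q}$, we obtain
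\[
\LL^{M'}\Phi=\LL^0\Phi-\eps N_{M'}'(u+\alpha_\eps)-\gamma buy+\gamma uG_{M'}\ge(\gamma^2-C\sqrt\eps)\,Q .
\]
By (F2), $\tilde f^{M'}_\eps\le e^{\Phi/\eps}$ for all $M'$, once $\eps$ is below a threshold independent of $M'$.

For $M'\ge M$, the densities $\tilde f^{M'}_\eps$ and $\tilde f^M_\eps$ have the same initial value and solve the same equation in $B_R$. For small $\eps$, its zeroth order coefficient $a+\eps^{-1}+N'(u+\alpha_\eps)$ is at most $(1+a)/\eps$ there. So
\[
\theta(t)=\exp\big((B'+(1+a)t-\gamma R^2/2)/\eps\big)
\]
is a supersolution, and it bounds both densities on $\partial B_R$. The maximum principle gives $|\tilde f^{M'}_\eps-\tilde f^M_\eps|\le\theta$ in $B_R$.

Let $M'\to\infty$ with $\eps$ fixed. The diffusions with drifts $N_{M'}$ and $N$ coincide until $|V|$ reaches $M'$, so $f^{M'}_\eps(t)\to g_\eps(t)$ in $L^1$. Thus $|\tilde g_\eps-\tilde f^M_\eps|\le e^{-(L+2)/\eps}$ almost everywhere on $S$. Since $\tilde f^M_\eps\ge e^{-(L+1)/\eps}$ on $S$ for small $\eps$, the ratio $\tilde g_\eps/\tilde f^M_\eps$ tends to $1$ in $L^\infty(S)$.
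\end{proof}

\section{Identification of the limit}\label{sec:ident}

The proof also describes the limits along the subsequence of Step~1.

First, $(\alpha,\beta)$ solves the single-cell system~\eqref{eq:FhN}, as derived formally in~\cite{QT} and proved for a related model in~\cite{BF}. Indeed, for the diffusion with law $g_\eps$ and each $t>0$, the variable $V_t-\alpha_\eps(t)$ tends to $0$ in $L^1$ by Lemma~\ref{lem:weak}, and it is bounded in $L^4$ by Lemma~\ref{lem:mean}. Hence $\E N(V_t)\to N(\alpha(t))$ boundedly, and we may pass to the limit in the integrated form of~\eqref{eq:mean}.

Second, the formula for $\tilde\phi$ in the proof of Lemma~\ref{lem:gauss} reads
\[
\phi(t,\beta(t)+y)=\lim_{\eps\to0}\eps\log\int_{\R^2}\exp\Big(-\frac{a\,(y-e^{-at}\xi_1)^2}{2\eps(1-e^{-2at})}\Big)\rho_\eps(\xi)\,d\xi .
\]
For example, let $g^0_\eps=f^{M,0}_\eps$ be Gaussian with a fixed mean and covariance $\eps\diag(s_0,1)$. Then the whole family converges, and
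\[
\varphi^M(t,x,v)=-\frac{(v-\alpha(t))^2}2-\frac{(x-\beta(t))^2}{2s(t)},\qquad s(t)=s_0e^{-2at}+\frac{1-e^{-2at}}a .
\]
The choice $s_0=1/a$ gives the particular solution proposed in~\cite{QT}.

In general, (H) does not force the initial means to converge, so subsequences cannot be avoided. Nor does it force concentration in the adaptation variable. A fixed continuous density with compact support satisfies (H), and for it~\eqref{eq:weak} is a Dirac mass in $v$ only.

\section{Discussion}

The argument rests on the two inequalities~\eqref{eq:barrier} and~\eqref{eq:close}. The first says that $\Phi$ is a strict supersolution. The second says that the FitzHugh--Nagumo terms are smaller, by a factor $\sqrt\eps$, than the margin gained from strictness and convexity together. Since the reference density starts from the same data as the solution, no pointwise lower bound or derivative bound on those data is needed.

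The method has limits. The noise on the adaptation variable supplies the term $|\partial_yw|^2$ that absorbs $bu\,\partial_yw$, so the proof does not cover the degenerate equation of~\cite{MQT,BB}. The convergence is only locally uniform in time. It therefore does not decide whether the multiple equilibria and periodic orbits of~\eqref{eq:FhN} persist for a fixed small $\eps$.

\end{document}
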